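# Data Drop Changes the Exponent: Tight Sample Complexity of Actor-Critic with Overparameterized Neural Critics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the handling of Markovian data affects the sample complexity of actor-critic methods with wide neural critics. Existing order-optimal guarantees for discounted problems treat the smallest eigenvalue of the critic's feature covariance as a constant, although it vanishes as the network widens. We remove this assumption and find that the sampling scheme then decides the exponent. With logarithmic data drop, an actor-critic method with general policy parameterization and a multi-layer critic finds an $\epsilon$-optimal policy, up to approximation errors, from $\tilde{\mathcal O}(\epsilon^{-2})$ transitions, discarded ones included. The bound is independent of the width, the input dimension and the kernel spectrum. Without data drop, the complexity is $\tilde\Theta(\epsilon^{-3})$ for online temporal-difference critics and $\tilde\Theta(\epsilon^{-5/2})$ for optimally sized mini-batches. These lower bounds cover all non-increasing step sizes bounded by one and all ways of averaging the iterates. Uniform replay from a fixed buffer and regularized least-squares critics need $\Omega(\epsilon^{-3})$ transitions before their expected policy gradient has the correct sign. Discarding data therefore gives a polynomial improvement, even when the mixing time is constant.

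## 1 INTRODUCTION

A critic is trained on correlated transitions. This correlation can be ignored, or reduced by mini-batches, by a replay buffer, or by dropping most of the trajectory. For rapidly mixing chains, existing theory suggests that the choice affects only constants and logarithms.

Ganesh et al. [2025] used data drop to obtain an $\tilde{\mathcal O}(\epsilon^{-2})$ guarantee with a multi-layer neural critic, and found that dropping data also improved their experiments. Their guarantee depends polynomially on $1/\lambda_0$, where $\lambda_0$ bounds the covariance of the network's tangent features from below. That covariance has bounded trace, so $\lambda_0=\mathcal O(1/m)$ at width $m$, while their theorem requires $m=\Omega(\epsilon^{-4})$. Restricting attention to nonzero eigenvalues leaves $\lambda_0=\mathcal O(1/\mathrm{rank})$, which is again small on rich state spaces. This leads to the following question:

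*Is $\tilde{\mathcal O}(\epsilon^{-2})$ attainable with an overparameterized critic and no condition on its spectrum, and is data drop needed to attain it?*

We show that the rate is attainable and that, among the standard schemes above, only data drop attains it.

**Table 1:** Global convergence guarantees with neural critics. The first four complexities are as reported by Ganesh et al. [2025].

| Reference | No critic conditioning assumption | Multi-layer | Markovian | Sample complexity |
|---|---|---|---|---|
| Fu et al. [2021] | ✓ | ✓ | ✗ | $\tilde{\mathcal O}(\epsilon^{-6})$ |
| Cayci et al. [2024] | ✓ | ✗ | ✗ | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Gaur et al. [2024] | ✗ | ✓ | ✓ | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| Ganesh et al. [2025] | ✗ | ✓ | ✓ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| This work, replay or LSTD | ✓ | – | ✓ | $\Omega(\epsilon^{-3})$ |
| This work, online | ✓ | ✓ | ✓ | $\tilde\Theta(\epsilon^{-3})$ |
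| This work, best mini-batch | ✓ | ✓ | ✓ | $\tilde\Theta(\epsilon^{-5/2})$ |
| **This work, data drop** | ✓ | ✓ | ✓ | $\tilde\Theta(\epsilon^{-2})$ |

### 1.1 RELATED WORKS

**Policy Gradient and Actor-Critic Approaches:** The rate $\tilde{\mathcal O}(\epsilon^{-2})$ is known for critic-free methods [Fatkhullin et al., 2023, Mondal and Aggarwal, 2024] and for tabular actor-critic [Hamza and Chen, 2026]. Naskar and Aggarwal [2026] obtain it with neural critics on finite average-reward problems, replacing data drop by multilevel Monte Carlo.

**Policy Evaluation without Conditioning:** Bhandari et al. [2018] give an eigenvalue-free mean-square rate of $\tilde{\mathcal O}(N^{-1/2})$ for temporal-difference (TD) learning, which means $\epsilon^{-4}$ samples for error $\epsilon$. Following Bach and Moulines [2013], Kobeissi and Berthier [2026] obtain $\mathcal O(1/N)$ from independent samples, with a factor proportional to the number of features. We avoid that factor by controlling only the linear functionals that the actor uses. The principle that a lightly regularized estimator can be accurate for functionals is classical [Bickel and Ritov, 2003]; see Tuo and Zou [2024] for kernel regression.

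**Markovian Bias:** Nagaraj et al. [2020] and Huo et al. [2022] show that Markovian data bias constant-step iterations by an amount proportional to the step size. In fixed dimension, decreasing the step removes this bias without changing the rate. Ma et al. [2022] compare upper bounds for subsampling and mini-batching in stochastic gradient descent, and favor mini-batching. Our hard instance combines the "hot stove" bias of Denrell and March [2001] with the fact that small-sample bias survives averaging over many groups [Nickell, 1981].

### 1.2 MAIN CONTRIBUTIONS AND CHALLENGES

Consider $H$ critic updates with step size $\beta$ and batch size $B$. The resulting policy gradient has two main errors:

$$\underbrace{(\beta H)^{-1/2}}_{\text{directions not yet learned}}\qquad\text{and}\qquad\underbrace{\beta/B^2}_{\text{Markovian bias}}.$$

Without an eigenvalue bound, the first error decays slowly and calls for large steps. The second forbids them. Data drop removes the second at logarithmic cost. We prove that both errors are unavoidable within this family of critics and that no larger error is present (Theorems 1 and 2). We then show that replay has a similar bias (Theorem 3).

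The upper bound is difficult because large steps make the iterates wander, and their mean-square error need not be $\mathcal O(\epsilon^2)$. We instead bound their second moment in each fixed direction. The lower bound must exclude schedules that learn with large steps and then remove the bias with small ones. One exponential supermartingale handles all such schedules.

## 2 SETUP

Consider a discounted MDP $(\mathcal S,\mathcal A,r,P,\rho,\gamma)$ with general state and action spaces and rewards $r(s,a,s')\in[-1,1]$. Write $x=(s,a)$. The policies $\pi_\theta$, $\theta\in\mathbb R^d$, have positive densities and scores $\psi_\theta(x)=\nabla_\theta\log\pi_\theta(a|s)$. Let $J(\theta)$ be the expected discounted return, $J^*$ its supremum over all policies, and $Q^{\pi_\theta}$ the action-value function. With the occupancy measure $\nu_\theta=(1-\gamma)\sum_t\gamma^t\Pr(x_t\in\cdot)$, the policy gradient is

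$$\nabla J(\theta)=\tfrac1{1-\gamma}\mathbb E_{\nu_\theta}[Q^{\pi_\theta}\psi_\theta].$$

Data come from the restart chain that Ganesh et al. [2025] use in their actor phase. At $x_t$, a transition and its reward $r_t$ are drawn, together with an independent coin $c_t\sim\mathrm{Bernoulli}(\gamma)$. If $c_t=0$, the next state is replaced by a draw from $\rho$, which starts a new *episode*. This chain has stationary law $\nu_\theta$, and coupling at the first restart gives

$$\|\Pr(x_{t+k}\in\cdot\mid x_t)-\nu_\theta\|_{\rm TV}\le\gamma^k.\tag{1}$$

The pair at which an episode's coin first shows $0$ has law $\nu_\theta$. We can therefore sample from $\nu_\theta$, or start the chain in stationarity, at an expected cost of at most $1/(1-\gamma)$ transitions. We write $\kappa=1-\sqrt\gamma\ge(1-\gamma)/2$.

## 3 ACTOR-CRITIC WITH DATA DROP (AC-DD)

Let $\iota(x)\in\mathbb R^n$ be an input encoding with $\|\iota(x)\|\le1$. A network of depth $L$ and width $m$ is given by

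$$y^{(0)}=\iota(x),\qquad y^{(l)}=m^{-1/2}\sigma(W_ly^{(l-1)}),\qquad f(x;\zeta)=C_L^{-1}b^\top y^{(L)}.$$

The parameter $\zeta$ collects $W_1,\dots,W_L$. Its initial value $\zeta_0$ has independent standard Gaussian entries, and $b$ is a fixed vector of independent random signs. This is the usual tangent-kernel scaling. The constant $C_L$ depends only on $L$ and $\sigma$ and ensures $\|\nabla_\zeta f(x;\zeta_0)\|\le1$ (Lemma 3). For $L=1$ and $\sigma=\tanh$ we take $C_L=1$.

The critic is

$$Q(x;\zeta)=Q_0(x)+f(x;\zeta)-f(x;\zeta_0),$$

where $Q_0$ is a given bounded initial guess, such as $0$ or $f(\cdot;\zeta_0)$. It supplies the gradient

$$g(\theta,\zeta)=\tfrac1{1-\gamma}\mathbb E_{x\sim\nu_\theta}[Q(x;\zeta)\psi_\theta(x)].\tag{2}$$

**Assumption 1.** The activation $\sigma$ and its derivative are Lipschitz.

### 3.1 ALGORITHMIC DESCRIPTION

A *critic run* consists of $H$ cycles of the stationary chain. Each cycle keeps $B$ transitions and drops the next $M$. The kept times of cycle $h$ form the batch $I_h=h(B+M)+\{0,\dots,B-1\}$. Starting at $\zeta_0$, the run performs the unprojected updates

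$$\zeta_{h+1}=\zeta_h+\frac{\beta_h}B\sum_{t\in I_h}\big[r_t+c_tQ(x_{t+1};\zeta_h)-Q(x_t;\zeta_h)\big]\nabla_\zeta Q(x_t;\zeta_h).\tag{3}$$

Online TD is the case $(B,M)=(1,0)$. Mini-batch TD has $M=0$, and data drop has $B=1$ and $M>0$.

**Algorithm 1 (AC-DD).** For $k=0,\dots,K-1$:

1. Produce $N_r$ independent gradient estimates, each as follows.
   - *Critic phase:* perform a critic run under $\pi_{\theta_k}$ and set $\bar\zeta=H^{-1}\sum_{h<H}\zeta_h$.
   - *Gradient phase:* estimate $g(\theta_k,\bar\zeta)$ by averaging over $N_a$ fresh draws from $\nu_{\theta_k}$.
2. Let $\hat g_k$ be the estimate that needs the smallest radius to enclose more than half of the estimates.
3. If $\|\hat g_k\|\le3\mu\epsilon/8$, return $\theta_k$. Otherwise set $\theta_{k+1}=\theta_k+\alpha\hat g_k/\|\hat g_k\|$.

If the loop finishes, return $\theta_K$.

Here $\epsilon$ is the target accuracy and $\mu$ is the constant in Assumption 4. Step 2 is a standard confidence-boosting rule [Hsu and Sabato, 2016].

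## 4 SAMPLE COMPLEXITY OF THE PROPOSED ALGORITHM

Let $\varphi(x)=\nabla_\zeta f(x;\zeta_0)$ and $\Theta_0=\{\theta:J(\theta)\ge J(\theta_0)\}$.

**Assumption 2.** There are $R\ge\max\{1,\|Q_0\|_\infty\}$ and $\epsilon_{\rm app}\le1$ such that, for all $\theta\in\Theta_0$,
$$\min_{\|w\|\le R}\mathbb E_{\nu_\theta}\big[(Q^{\pi_\theta}-Q_0-\langle\varphi,w\rangle)^2\big]\le\epsilon_{\rm app}.$$

**Assumption 3.** The score is bounded in norm by $G_1\ge1$ and is $G_2$-Lipschitz in $\theta$.

**Assumption 4.** There is $\mu\in(0,1]$ such that, for all $\theta\in\Theta_0$,
$$\|\nabla J(\theta)\|\ge\mu\Big(J^*-J(\theta)-\tfrac{\sqrt{\epsilon_{\rm bias}}}{1-\gamma}\Big).$$

**Comments on Assumptions 2–4:** Assumption 2 is the usual critic approximation condition, stated under the occupancy measure. Assumption 4 follows from bounded scores, Fisher non-degeneracy and a transferred approximation error of $\epsilon_{\rm bias}$ [Ding et al., 2022, Lemma 4.7]. Imposed on all of $\mathbb R^d$, it would make every policy near-optimal [Naskar et al., 2026]. We impose it only on $\Theta_0$, and Section 5.3 gives a nontrivial example. We assume neither ergodicity of the MDP nor any bound on the spectrum of $\mathbb E[\varphi\varphi^\top]$.

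**Theorem 1 (Upper bound).** *Let Assumptions 1–4 hold, let $\epsilon,\delta\in(0,1)$, and suppose that*
$$\epsilon\ge\frac{2\sqrt{\epsilon_{\rm bias}}}{1-\gamma}+\frac{CG_1\sqrt{\epsilon_{\rm app}}}{\mu(1-\gamma)^2}$$
*for a sufficiently large absolute constant $C$. There is $M_0=\mathcal O(\log(2/\epsilon))$ with the following property. For every $B\ge1$ and $M\ge0$, Algorithm 1 with a constant critic step and suitable parameters returns $\theta$ with $J^*-J(\theta)\le\epsilon$, with probability at least $1-\delta-1/m$. Its expected number of transitions is*
$$\tilde{\mathcal O}\left((B+M)\left(\frac1{\epsilon^2}+\frac{\mathbf 1\{M<M_0\}}{B^2\epsilon^3}\right)\right).$$
*This holds for every width above a polynomial in $n$, $1/\epsilon$ and the problem constants. The hidden factors are polynomial in $G_1,G_2,R,\mu^{-1},(1-\gamma)^{-1}$ and $\log(1/(\epsilon\delta))$, and depend on nothing else.*

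The choices $(B,M)=(1,M_0)$, $(\lceil\epsilon^{-1/2}\rceil,0)$ and $(1,0)$ give the exponents $2$, $5/2$ and $3$. The first is optimal for all algorithms, since the class includes deciding whether one action has mean reward $4\epsilon$ or $-4\epsilon$. The next theorem matches the other two.

**Theorem 2 (Lower bound).** *There is an absolute $c_\star>0$ such that, for all $\epsilon\le c_\star$ and $M\ge0$, some instance with $\gamma=1/2$, $d=1$, $\theta_0=0$ and a one-hidden-layer $\tanh$ critic has the following properties. Let $m\ge(H/\epsilon)^5$ and condition on an initialization event of probability at least $1-\epsilon^{10}$.*

*(a) Assumptions 1–4 hold with $R=5$, $G_1=G_2=1$, $\mu=1/2$ and $\epsilon_{\rm app}=\epsilon_{\rm bias}=0$. Moreover, $J'>0$ everywhere and $J^*-J(0)=2\epsilon$.*

*(b) Consider a critic run under any $\pi_\theta$, with any $B$, any steps $1\ge\beta_0\ge\beta_1\ge\dots\ge0$, and length $H(B+M)\le\epsilon^{-3}$. If*
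$$H\le\frac{c_\star}{\log^2(1/\epsilon)}\left(\frac1{\epsilon^2}+\frac{2^{-M}}{B^2\epsilon^3}\right),\tag{4}$$
*then with probability at least $1-\epsilon^{10}$ we have $g(\theta,\zeta)<0$ for every $\zeta$ in the convex hull of $\zeta_0,\dots,\zeta_H$.*

Since $\|\varphi\|\le1$, the restriction $\beta_h\le1$ is the usual stability range. Call an actor *critic-following* if it changes $\theta$ only by nonnegative multiples of such gradients $g(\theta,\zeta)$. In dimension one this includes vanilla, normalized and natural gradient steps, even with the expectation in (2) supplied for free.

**Corollary 1.** *On these instances, a critic-following actor using the critic runs of Theorem 2 remains $2\epsilon$-suboptimal with probability at least $1-\epsilon^6$ unless its transition budget is*

- *$\tilde\Omega(\epsilon^{-3})$, when $B=1$ and $M=0$;*
- *$\tilde\Omega(\epsilon^{-5/2})$, when $M=0$ and batch sizes are arbitrary;*
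- *$\tilde\Omega(\epsilon^{-2-a/2})$, when $M\le(1-a)\log_2(1/\epsilon)$ for some $a\in(0,1]$.*

*The same holds for Algorithm 1 when $N_a\ge C\epsilon^{-2}\log(1/\epsilon)$.*

A drop number of order $\log(1/\epsilon)$ is thus necessary and sufficient for the optimal rate within this family. Random resampling cannot replace it.

**Theorem 3 (Replay and least squares).** *In the setting of Theorem 2 with $M=0$, collect a buffer of $N\le c_\star\epsilon^{-3}$ episodes under any $\pi_\theta$. Run (3) on batches drawn uniformly with replacement from its transitions, with any $B$, any $H$ and any deterministic $\beta_h\in[0,1]$. Then $\mathbb E\,g(\theta,\zeta)<0$ for every fixed convex combination $\zeta$ of the iterates. The same conclusion holds for the least-squares TD (LSTD) solution with features $\varphi$ and any fixed ridge parameter.*

## 5 PROOF OUTLINE

The analysis has three components: the policy update, the critic and the hard instance.

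### 5.1 POLICY UPDATE ANALYSIS

Up to logarithms, the curvature of $J$ is proportional to the current suboptimality. Mei et al. [2021] used related non-uniform smoothness for softmax policies.

**Lemma 1.** *Let Assumptions 3 and 4 hold and let $\epsilon\ge2\sqrt{\epsilon_{\rm bias}}/(1-\gamma)$. There are $\alpha$ and $K=\tilde{\mathcal O}(1)$ such that, if $\|\hat g_k-\nabla J(\theta_k)\|\le\mu\epsilon/8$ whenever $\theta_k\in\Theta_0$, then all iterates lie in $\Theta_0$ and the output is $\epsilon$-optimal.*

The proof is in Appendix B. It remains to estimate one gradient to accuracy $\mathcal O(\epsilon)$.

### 5.2 CRITIC ANALYSIS

Fix an integer $\tau\ge\max\{1,4\log H/(1-\gamma)\}$ and define
$$\chi=\frac{\tau^2}{B^2}\mathbf 1\{M<\tau\},\qquad R_H^2=R^2+\frac{12\beta H\epsilon_{\rm app}}\kappa.$$

**Lemma 2 (Functionals of the critic).** *Let Assumptions 1 and 2 hold and let $\theta\in\Theta_0$. Suppose that $\beta_h\equiv\beta$ and, for a sufficiently small absolute $c_\diamond>0$,*
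$$\beta\tau\le c_\diamond\kappa,\qquad\beta^3\chi^2H\le c_\diamond\kappa.\tag{5}$$
*Condition on the initialization event of Lemma 3, and let $m$ exceed a suitable polynomial in $n,R,H$. There is an event $\mathcal E$ of probability at least $1-H^{-2}$ such that every fixed square-integrable vector function $\psi$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\big\|\mathbb E_{\nu_\theta}[(Q(\cdot;\bar\zeta)-Q^{\pi_\theta})\psi]\big\|^2\Big]\le\frac{36R_H^2}{\kappa\beta H}\,\mathbb E_{\nu_\theta}\|\psi\|^2.$$
*Moreover, $\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathbb E_{\nu_\theta}Q(\cdot;\bar\zeta)^2\big]\le64R_H^2$.*

The proof is in Appendix A. Data drop makes $\chi=0$ and so removes the second constraint in (5).

### 5.3 LOWER BOUND ANALYSIS

Set $\eta=4\epsilon$, $D=\lceil\eta^{-2}\rceil$ and $\ell=\max\{M+1,2\}$. The states are $(i,k)$ for $i\in[D]$ and $0\le k\le\ell$, together with an absorbing state $\bot$ of reward zero. The initial law is uniform on the states $(i,0)$, and actions are real numbers.

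- At $(i,0)$, a *safe* action $a\le0$ pays $\eta$ and leads to $\bot$.
- At $(i,0)$, a *risky* action $a>0$ has two equally likely outcomes. It pays $2\eta+\frac12$ and leads to $(i,1)$, or it pays $2\eta-\frac12$ and leads to $\bot$.
- For $1\le k<\ell$, every action leads from $(i,k)$ to $(i,k+1)$. It pays $-\eta$ if $k=\ell-1$ and zero otherwise.
- At $(i,\ell)$, every action pays $2\eta$ and leads to $\bot$.

A *visit to $i$* is a risky action at $(i,0)$ or any action at $(i,\ell)$. Under every policy, visits have action value $2\eta$, safe actions have value $\eta$, and all other pairs have value zero. Visits to $i$ are encoded by the $i$th unit vector of $\mathbb R^D$, and all other pairs by zero. The guess $Q_0$ is $\eta$ on safe actions and zero elsewhere, so the critic only has to learn the values of visits.

The policy plays $\theta$ plus standard logistic noise. Its score is $\tanh((a-\theta)/2)$, and it takes a risky action with probability $p=(1+e^{-\theta})^{-1}$. Writing $Q_i(\zeta)$ for the critic's value at a visit to $i$, we get

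$$J(\theta)=\eta(1+p),\qquad J^*=2\eta,\qquad g(\theta,\zeta)=p(1-p)\Big(\frac1D\sum_iQ_i(\zeta)-\eta\Big).\tag{6}$$

Only a high reward can be followed by a second visit in the same episode. That visit partly corrects the upward error, while downward errors go uncorrected. Averaging over $i$ removes the noise but preserves this bias. Appendix C quantifies the effect.

## 6 CONCLUSIONS

Wide neural critics permit the optimal sample complexity with no assumption on their spectrum. In this regime data drop is polynomially better than online updates, mini-batches and uniform replay from a fixed buffer.

The lower bounds concern the stated critic families, with each run restarted from $\zeta_0$. They do not cover other corrections, such as extrapolation in the step size or delayed updates. The upper bound stays within the tangent-kernel regime, and its dependence on $1-\gamma$ has not been optimized.

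## References

- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.
- J. Bhandari, D. Russo, and R. Singal. A finite time analysis of temporal difference learning with linear function approximation. *COLT*, 2018.
- P. Bickel and Y. Ritov. Nonparametric estimators which can be "plugged-in". *Annals of Statistics*, 2003.
- S. Cayci, N. He, and R. Srikant. Finite-time analysis of entropy-regularized neural natural actor-critic algorithm. *TMLR*, 2024.
- J. Denrell and J. March. Adaptation as information restriction: The hot stove effect. *Organization Science*, 2001.
- Y. Ding, J. Zhang, and J. Lavaei. On the global optimum convergence of momentum-based policy gradient. *AISTATS*, 2022.
- I. Fatkhullin, A. Barakat, A. Kireeva, and N. He. Stochastic policy gradient methods: Improved sample complexity for Fisher-non-degenerate policies. *ICML*, 2023.
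- Z. Fu, Z. Yang, and Z. Wang. Single-timescale actor-critic provably finds globally optimal policy. *ICLR*, 2021.
- S. Ganesh, J. Chen, W. U. Mondal, and V. Aggarwal. Order-optimal global convergence for actor-critic with general policy and neural critic parametrization. *UAI*, 2025.
- M. Gaur, V. Aggarwal, A. S. Bedi, and D. Wang. Closing the gap: Achieving global convergence (last iterate) of actor-critic under Markovian sampling with neural network parametrization. *ICML*, 2024.
- I. Hamza and Z. Chen. Achieving $\epsilon^{-2}$ sample complexity for single-loop actor-critic under minimal assumptions. arXiv:2605.13639, 2026.
- D. Hsu and S. Sabato. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- D. Huo, Y. Chen, and Q. Xie. Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. arXiv:2210.00953, 2022.
- P. Jain et al. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). *FSTTCS*, 2017.
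- Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.
- C. Liu, L. Zhu, and M. Belkin. On the linearity of large non-linear models: When and why the tangent kernel is constant. *NeurIPS*, 2020.
- S. Ma, Z. Chen, Y. Zhou, K. Ji, and Y. Liang. Data sampling affects the complexity of online SGD over dependent data. *UAI*, 2022.
- J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.
- W. U. Mondal and V. Aggarwal. Improved sample complexity analysis of natural policy gradient algorithm with general parameterization for infinite horizon discounted reward Markov decision processes. *AISTATS*, 2024.
- D. Nagaraj, X. Wu, G. Bresler, P. Jain, and P. Netrapalli. Least squares regression with Markovian data: Fundamental limits and algorithms. *NeurIPS*, 2020.
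- A. Naskar and V. Aggarwal. Hierarchical multilevel Monte Carlo for order-optimal neural actor-critic in average-reward CMDPs. arXiv:2607.28390, 2026.
- A. Naskar et al. Beyond uniform Fisher non-degeneracy: Exploratory compatible regression for policy optimization. arXiv:2612.38297, 2026.
- S. Nickell. Biases in dynamic models with fixed effects. *Econometrica*, 1981.
- R. Tuo and L. Zou. Asymptotic theory for linear functionals of kernel ridge regression. arXiv:2403.04248, 2024.

## A NEURAL CRITIC ANALYSIS

We first record a version of the linearization bound of Liu et al. [2020] that is uniform over inputs.

**Lemma 3.** *There are $C_L$ and $C$, depending only on $L$ and $\sigma$, such that for $m\ge\max\{n,C\}$ the following holds with probability at least $1-1/m$. For all $x$ and all $\|\zeta-\zeta_0\|\le\sqrt m$,*
$$\|\varphi(x)\|\le1,\qquad\|\nabla f(x;\zeta)-\varphi(x)\|\le L_m\|\zeta-\zeta_0\|,\qquad L_m:=C\sqrt{n\log m/m}.$$

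*Proof.* Let $z_l=W_ly^{(l-1)}$ and $q_L=b$, and define $v_l=m^{-1/2}\sigma'(z_l)\odot q_l$ and $q_{l-1}=W_l^\top v_l$. The gradient of $b^\top y^{(L)}$ in $W_l$ is $v_ly^{(l-1)\top}$.

With probability at least $1-Le^{-m/2}$, all initial matrices have operator norm at most $3\sqrt m$. Throughout the ball we then have $\|y^{(l)}\|,\|v_l\|\le C$ and $\|q_l\|\le C\sqrt m$. This fixes $C_L$.

At initialization, $q_l$ is the image of $b$ under a matrix of norm at most $C$ that is independent of $b$. Its coordinates are therefore sub-Gaussian with constant scale. The recursions also show that $q_l$ is $Cm$-Lipschitz in the input. A union bound over a $1/m$-net of the unit ball gives $\|q_l\|_\infty\le C\sqrt{n\log m}$ for all inputs, except with probability $1/(2m)$.

Now let $u=\|\zeta-\zeta_0\|$ and mark initial values by a superscript $0$. Forward induction gives $\|y^{(l)}-y^{(l),0}\|\le Cu/\sqrt m$ and $\|z_l-z_l^0\|\le Cu$. In the backward direction,
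$$\|v_l-v_l^0\|\le Cm^{-1/2}\big(u\|q_l^0\|_\infty+\|q_l-q_l^0\|\big),\qquad\|q_{l-1}-q_{l-1}^0\|\le4\sqrt m\|v_l-v_l^0\|+Cu.$$
Hence $\|v_l-v_l^0\|\le Cu\sqrt{n\log m/m}$, and the claim follows. □

### A.1 PROOF OF LEMMA 2

Write $\nu=\nu_\theta$, $(\Phi w)(x)=\langle\varphi(x),w\rangle$ and $(\mathcal PF)(x)=\mathbb E[c_tF(x_{t+1})\mid x_t=x]$. Then $\Phi$ has norm at most one as a map into $L^2(\nu)$. Since $\nu\mathcal P\le\nu$ and $(\mathcal PF)^2\le\gamma\mathcal P(F^2)$, we also have $\|\mathcal P\|\le\sqrt\gamma$ on $L^2(\nu)$.

For a random scalar or vector, let $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. Put $S=8R_H$, and take $c_\diamond\le1/18$.

**Step 1: a perturbed linear recursion.** The linearized TD error is
$$\delta_t(w)=r_t+c_t(Q_0+\Phi w)(x_{t+1})-(Q_0+\Phi w)(x_t).$$
It is affine in $w$, with $|\delta_t(0)|\le3R$ and slope of norm at most $2$.

Let $\bar r=H^2S$. By Lemma 3, on $\|w\|\le\bar r$ the summand of (3) at $\zeta_0+w$ differs from $\delta_t(w)\varphi(x_t)$ by at most $7L_m\bar r^2$. The same quantity bounds the error of linearizing $Q$. Since $R_H^2\le R^2+H$, a polynomial width ensures $\bar r\le\sqrt m$ and $7L_m\bar r^2\le H^{-2}$.

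Define $w_0=0$ and
$$w_{h+1}=w_h+\frac\beta B\sum_{t\in I_h}U_t,\qquad U_t=\delta_t(w_h)\varphi(x_t)+\omega_t,$$
where $\omega_t$ is the above difference if $\|w_h\|\le\bar r$ and is zero otherwise. Then $\|\omega_t\|\le H^{-2}$ always. On $\mathcal E=\{\max_h\|w_h\|\le\bar r\}$ we have $w_h=\zeta_h-\zeta_0$.

Write $Q^{\pi_\theta}=Q_0+\Phi w_*+\varrho$ with $\|w_*\|\le R$ and $\|\varrho\|_\nu^2\le\epsilon_{\rm app}$. With $A=\Phi^*(I-\mathcal P)\Phi$, the Bellman equation gives
$$\bar U(w):=\mathbb E[\delta_t(w)\varphi(x_t)]=-A(w-w_*)+\Phi^*(I-\mathcal P)\varrho.$$
Let $\tilde w_0=0$ and $\tilde w_{h+1}=\tilde w_h+\beta\bar U(\tilde w_h)$. With $\xi_h=B^{-1}\sum_{t\in I_h}U_t-\bar U(w_h)$,
$$w_h-\tilde w_h=\beta\sum_{j<h}(I-\beta A)^{h-1-j}\xi_j.\tag{7}$$

**Step 2: an energy inequality.** Suppose $u_{k+1}=u_k+\beta(\Phi^*F-Au_k)$ for some $F\in L^2(\nu)$. We have $\langle u,Au\rangle\ge\kappa\|\Phi u\|_\nu^2$ and $\|Au\|\le2\|\Phi u\|_\nu$. Thus, using $\beta\le\kappa/16$,
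$$\begin{aligned}\|u_{k+1}\|^2-\|u_k\|^2&\le2\beta\|F\|_\nu\|\Phi u_k\|_\nu-(2\beta\kappa-8\beta^2)\|\Phi u_k\|_\nu^2+2\beta^2\|F\|_\nu^2\\&\le-\beta\kappa\|\Phi u_k\|_\nu^2+3\beta\|F\|_\nu^2/\kappa.\end{aligned}$$
For $h\le H$, summing yields
$$\|u_h\|^2+\beta\kappa\sum_{k<h}\|\Phi u_k\|_\nu^2\le\|u_0\|^2+3\beta H\|F\|_\nu^2/\kappa.\tag{8}$$
The same holds with $A^\top$ in place of $A$. Taking $u_h=\tilde w_h-w_*$ and $F=(I-\mathcal P)\varrho$ gives
$$\|\tilde w_h\|\le2R_H=S/4,\qquad\frac1H\sum_{h<H}\|\Phi(\tilde w_h-w_*)\|_\nu^2\le\frac{R_H^2}{\kappa\beta H}.\tag{9}$$

**Step 3: weighted moments of the TD errors.** We will prove by induction the statement
$$(\mathrm I_h):\qquad\|\langle v,w_j\rangle\|_2\le S/2\quad\text{for all }j\le h\text{ and all fixed unit vectors }v.$$
It plays the role of the covariance bound of Jain et al. [2017] for independent least-squares data. It is trivial for $h=0$. Assume it for some $h<H$.

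Let $\mathcal F_t$ be the history up to and including $x_t$, trivial for $t<0$. For $t\in I_j$, let $\mathcal J_t$ be the set of times in earlier batches that are at least $t-\tau$. Define
$$w_t^-=w_j-\frac\beta B\sum_{s\in\mathcal J_t}U_s.$$
This vector is $\mathcal F_{t-\tau}$-measurable. Also $|\mathcal J_t|\le\tau$ and $\sum_{t\in I_j}|\mathcal J_t|\le B^2\chi$.

For bounded $F$, put $[F]=\|F\|_\nu+\|F\|_\infty/H$. We claim that, for $j\le h$, $t\in I_j$ and $k\ge t$,
$$\|F(x_k)\delta_t(w_t^-)\|_2\le3S[F],\qquad\|F(x_k)\delta_t(w_j)\|_2\le4S[F].\tag{10}$$

We use an inner induction on $t$. The second bound at earlier times, with $F=1$, gives $\|U_s\|_2\le9S$. Hence $\|w_t^-\|_2\le9\beta HS\le HS$. Furthermore, $w_t^-$ differs from one of $w_0,\dots,w_j$ by part of a single batch. So $\|\langle v,w_t^-\rangle\|_2\le S/2+9\beta S\le S$ for unit $v$.

Replace the trajectory from time $t$ onward by an independent stationary copy. Conditioning on that copy bounds the second moment of $F(x_k)\delta_t(w_t^-)$ by $(3R+2S)^2\|F\|_\nu^2$. By (1) and $\gamma^\tau\le H^{-4}$, the replacement changes this moment by at most
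$$\gamma^\tau\|F\|_\infty^2\,\mathbb E(3R+2\|w_t^-\|)^2\le9S^2\|F\|_\infty^2/H^2.$$
This proves the first bound in (10). The inner hypothesis also gives
$$\|F(x_k)(w_j-w_t^-)\|_2\le5S\frac\beta B|\mathcal J_t|\,[F].\tag{11}$$
Since $\delta_t$ is $2$-Lipschitz and $10\beta\tau\le1$, the second bound follows.

**Step 4: sums of the noise.** Let $u_0,\dots,u_h$ be deterministic vectors. Put $F_j=\Phi u_j$ and
$$\mathcal N^2=\sum_{j\le h}\big(\|F_j\|_\nu+\|u_j\|/H\big)^2\ge\sum_{j\le h}[F_j]^2.$$
For $t\in I_j$, decompose $\langle u_j,U_t-\bar U(w_j)\rangle=\xi_t'+\xi_t''+\langle u_j,\omega_t\rangle$, where
$$\xi_t'=F_j(x_t)\delta_t(w_t^-)-\langle u_j,\bar U(w_t^-)\rangle,\qquad|\xi_t''|\le2\big(|F_j(x_t)|+\|F_j\|_\nu\big)\|w_j-w_t^-\|.$$
We bound the $L^2$ norm of $B^{-1}$ times the sum of each kind of term.

- By (10), and Jensen's inequality applied to the independent copy, $\|\xi_t'\|_2\le6S[F_j]$. The variables $\xi_t'-\mathbb E[\xi_t'\mid\mathcal F_{t-\tau}]$ are orthogonal when their indices differ by more than $\tau$. They contribute at most $6S\sqrt{2\tau+1}\,\mathcal N$.
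- By (1), $\|\mathbb E[\xi_t'\mid\mathcal F_{t-\tau}]\|_2\le2\gamma^\tau\|u_j\|(3R+2HS)\le6SH^{-3}\|u_j\|$. These terms contribute at most $6S\mathcal N$.
- By (11), $\|\xi_t''\|_2\le30S(\beta/B)|\mathcal J_t|[F_j]$. These terms contribute at most $30S\beta\chi\sqrt H\mathcal N$.
- The terms in $\omega_t$ contribute at most $\mathcal N$.

By (5), $\sqrt\tau+\beta\chi\sqrt H\le2\sqrt{c_\diamond\kappa/\beta}$. For small enough $c_\diamond$ we conclude that
$$\Big\|\sum_{j\le h}\langle u_j,\xi_j\rangle\Big\|_2\le\frac S8\sqrt{\frac\kappa\beta}\;\mathcal N.\tag{12}$$

**Step 5: closing the induction.** For unit $v$, take $u_j=(I-\beta A^\top)^{h-j}v$. By (8) with $F=0$, we have $\mathcal N\le2/\sqrt{\beta\kappa}$. Equations (7) and (12) give $\|\langle v,w_{h+1}-\tilde w_{h+1}\rangle\|_2\le S/4$. Together with (9), this proves $(\mathrm I_{h+1})$.

It follows that $\|U_t\|_2\le9S$ throughout the run, so $\|\max_h\|w_h\|\|_2\le HS$. Markov's inequality gives $\Pr(\mathcal E^c)\le H^{-2}$.

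**Step 6: the functional.** By summing over coordinates, it suffices to treat scalar $\psi$. By (7),
$$\Big\langle\psi,\frac1H\sum_{h<H}\Phi(w_h-\tilde w_h)\Big\rangle_\nu=\frac1H\sum_{j<H}\langle u_j,\xi_j\rangle,\qquad u_j=\beta\sum_{k=0}^{H-2-j}(I-\beta A^\top)^k\Phi^*\psi.$$
Read backward, the $u_j$ follow the recursion of Step 2 for $A^\top$, with $F=\psi$ and initial value zero. Hence (8) gives $\mathcal N\le3\sqrt H\|\psi\|_\nu/\kappa$.

Let $e_H=R_H\|\psi\|_\nu/\sqrt{\kappa\beta H}$. By (12), the displayed quantity has $L^2$ norm at most $3e_H$. The noise-free error in (9), the residual $\varrho$, and the linearization error at $\bar\zeta$ on $\mathcal E$ each add at most $e_H$. This proves the first claim of the lemma. The second follows from $(\mathrm I_H)$ and $R+S/2+1\le S$. □

## B PROOF OF LEMMA 1 AND THEOREM 1

**Proof of Lemma 1.** Let $\Delta(\theta)=J^*-J(\theta)$. The performance difference identity gives $\Delta=\sum_t\gamma^t\Delta_t$, where
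$$\Delta_t(\theta)=\mathbb E_\theta[V^*(s_t)-Q^*(x_t)]$$
is computed in the MDP without restarts. The integrand lies in $[0,2/(1-\gamma)]$.

Fix an integer $T$ and a vector $v$ with $TG_1\|v\|\le1$. For $t<T$, the log-likelihood ratio $Z$ of $(x_0,\dots,x_t)$ between $\theta+v$ and $\theta$ satisfies
$$|Z|\le TG_1\|v\|\le1,\qquad Z\le\Big\langle v,\sum_{j\le t}\psi_\theta(x_j)\Big\rangle+TG_2\|v\|^2/2.$$
Use $e^Z\le1+Z+Z^2$ and the nonnegativity of the integrand. With $\Gamma=T^2(G_1^2+G_2)$, this gives
$$\Delta_t(\theta+v)\le\Delta_t(\theta)+\langle\nabla\Delta_t(\theta),v\rangle+\Gamma\|v\|^2\Delta_t(\theta).$$
For $t\ge T$, the first-order remainder is at most $\frac2{1-\gamma}(1+\frac{t+1}T)$. Summing over $t$,
$$\Delta(\theta+v)\le\Delta(\theta)-\langle\nabla J(\theta),v\rangle+\Gamma\|v\|^2\Delta(\theta)+\frac{6\gamma^T}{(1-\gamma)^3}.\tag{13}$$

Set $e_0=\mu\epsilon/8$ and $\alpha=\mu/(24\Gamma)$, so that $TG_1\alpha\le1$. Choose $T=\tilde{\mathcal O}(1)$ so that the last term of (13) is at most $\alpha e_0/4$.

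Suppose $\theta_k\in\Theta_0$ and write $G=\|\nabla J(\theta_k)\|$. Assumption 4 gives $\mu\Delta(\theta_k)\le G+4e_0$. If the algorithm stops, then $G\le4e_0$ and $\Delta(\theta_k)\le\epsilon$.

Otherwise $\|\hat g_k\|>3e_0$, so $G>2e_0$ and $\mu\Delta(\theta_k)\le3G$. Moreover,
$$\langle\nabla J(\theta_k),\hat g_k\rangle/\|\hat g_k\|\ge\|\hat g_k\|-e_0\ge G/2.$$
By (13),
$$\Delta(\theta_{k+1})\le\Delta(\theta_k)-\alpha G/4\le(1-\alpha\mu/12)\Delta(\theta_k).$$
Thus $\theta_{k+1}\in\Theta_0$, and $K=\big\lceil\frac{12}{\alpha\mu}\log\frac2{(1-\gamma)\epsilon}\big\rceil$ suffices. □

**Proof of Theorem 1.** For large absolute constants $C_1,C_2$, take
$$\Lambda=\frac{C_1G_1^2R^2}{\mu^2(1-\gamma)^3\epsilon^2},\qquad\tau=M_0=\Big\lceil\frac{C_2\log\Lambda}{1-\gamma}\Big\rceil,\qquad H=\Big\lceil\frac{\Lambda\tau}{c_\diamond\kappa}+\frac{\chi\Lambda^{3/2}}{\sqrt{c_\diamond\kappa}}\Big\rceil,$$
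together with $\beta=\Lambda/H$ and $N_a=\lceil\Lambda\log(3/\epsilon)\rceil$. Then (5) holds. For large $C_2$ we also have $\tau\ge4\log H/(1-\gamma)$.

Let $\hat g$ be one estimate at $\theta\in\Theta_0$. The first claim of Lemma 2 bounds the critic's error, and the second bounds the variance of the gradient phase. Thus, for an absolute $C'$,
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat g-\nabla J(\theta)\|^2\big]\le\frac{C'G_1^2}{(1-\gamma)^2}\Big(\frac{R^2}{\kappa\Lambda}+\frac{\epsilon_{\rm app}}{\kappa^2}\Big)\le\frac18\Big(\frac{\mu\epsilon}{24}\Big)^2.$$
Each estimate is therefore within $\mu\epsilon/24$ of the gradient with probability at least $3/4$.

With $N_r=\lceil8\log(2K/\delta)\rceil$, a strict majority are this accurate except with probability $\delta/K$. The ball selected in Step 2 then has radius at most $\mu\epsilon/12$ and contains an accurate estimate. Hence $\|\hat g_k-\nabla J(\theta_k)\|\le\mu\epsilon/8$. A union bound and Lemma 1 give the guarantee.

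The expected number of transitions is at most $KN_r\big(H(B+M)+(N_a+1)/(1-\gamma)\big)$, which has the stated order. □

## C PROOFS OF THE LOWER BOUNDS

Throughout, $\epsilon$ is below a sufficiently small absolute constant.

### C.1 REDUCTION TO A TABLE

The value $Q_i$ depends only on column $i$ of $W_1$. Its gradient has norm at most one and is $m^{-1/2}$-Lipschitz. Let $k_i=\|\nabla Q_i(\zeta_0)\|^2$ and $\bar k=\mathbb E\,\mathrm{sech}^4(Z)$ for a standard Gaussian $Z$. Then $1\ge\bar k\ge\mathbb Ee^{-2Z^2}=1/\sqrt5$.

We condition on the event $\max_i|k_i-\bar k|\le m^{-1/4}$. By Hoeffding's inequality it fails with probability at most $2De^{-2\sqrt m}\le\epsilon^{10}$.

The tangent features of different indices are orthogonal. Hence $Q^{\pi_\theta}$ is represented exactly by a vector of squared norm $\sum_i4\eta^2/k_i\le24$. By (6), $J'=\eta p(1-p)\ge(J^*-J)/2$ on $\Theta_0=[0,\infty)$. This proves Theorem 2(a).

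Transitions other than visits have zero critic gradient. At a visit, $c_tQ(x_{t+1};\zeta)=0$, because $\ell\ge2$. By the mean value theorem, update (3) therefore takes the form
$$Q_i\leftarrow Q_i+k_{i,h}\frac{\beta_h}B\sum_{\text{visits to }i\text{ in batch }h}(r_t-Q_i).\tag{14}$$
Here $k_{i,h}$ is an average of products of two values of $\tanh'$, so it lies in $[0,1]$. Thus $Q_i$ stays in $[2\eta-\frac12,2\eta+\frac12]$, and each update moves $\zeta$ by at most one. It follows that $|k_{i,h}-\bar k|\le m^{-1/4}+2H/\sqrt m$.

Define the *table* by running (14) from zero with $\bar k$ in place of $k_{i,h}$. Each table update is non-expansive, so the discrepancy grows by at most $m^{-1/4}+2H/\sqrt m$ per update. Averaging parameters instead of values adds at most $H^2/\sqrt m$.

Since $m\ge(H/\epsilon)^5$, the value $Q_i(\zeta)$ at any convex combination of iterates is within $\eta/8$ of the same combination of table values. This also holds for replayed batches.

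### C.2 PROOF OF THEOREM 2(b)

Let $\alpha_h=\bar k\beta_h/B$, with $\alpha_h=0$ for $h\ge H$. Let $v_i$ be the table entry minus $2\eta$, so that $|v_i|\le1/2$. A visit in batch $h$ contributes an increment of size at most $\alpha_h$.

Number the episodes $0,1,\dots$, where episode $0$ may be partial. Let $X_j$ be the total increment from episode $j$, and put
$$Y_j=-2\eta D+\sum_{k<j}X_k.$$
Then $|X_j|\le2$, and at every iterate $\sum_iv_i$ is within $2$ of some $Y_j$.

It suffices to show that, with probability at least $1-\epsilon^{10}$,
$$Y_j\le-\tfrac54\eta D\quad\text{for all }j.\tag{15}$$
Indeed, (15) gives $D^{-1}\sum_iQ_i(\zeta)\le\frac34\eta+2/D+\eta/8<\eta$, and (6) then gives $g(\theta,\zeta)<0$.

**One episode.** For $j\ge1$, condition on the history $\mathcal G_j$ up to the restart coin that opens episode $j$. Suppose the episode starts at time $t$ in cycle $h$, and that $Y_j\in[-2\eta D,-\eta D]$.

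The episode is risky with probability $p$, and otherwise $X_j=0$. A risky episode has a uniform index $i$. Independently of $i$, it makes a second visit at time $t+\ell$ with probability $q=2^{-\ell-1}$. Let $h'$ be the cycle containing $t+\ell$.

Let $v$ be the error vector in use at time $t$. Let $v'$ be the vector that would be in use at time $t+\ell$ if no increment were generated from time $t$ onward. Both are $\mathcal G_j$-measurable. Their coordinate sums are within one of $Y_j$, because the pending increments of a batch total at most $B\alpha_h\le1$. Their coordinate averages therefore lie in $[-3\eta,0]$.

If kept, the first visit contributes $\alpha_h(\pm\frac12-v_i)$. If the second visit occurs and is kept, it contributes
$$-\alpha_{h'}\Big(v_i'+\mathbf 1\{t\text{ kept},\,h'>h\}\,\alpha_h\big(\tfrac12-v_i\big)\Big).$$
Let $t_h=\max I_h$. When $t=t_h$, the time $t+\ell$ lies in $I_{h+1}$ or $I_{h+2}$. Since the steps are non-increasing,
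$$\mathbb E[X_j\mid\mathcal G_j]\le p\Big(6\eta\alpha_h-\frac q2\alpha_{h+2}^2\mathbf 1\{t=t_h\}\Big),\qquad\mathbb E[X_j^2\mid\mathcal G_j]\le4p\alpha_h^2.$$

Take $\lambda=100\eta\log(1/\epsilon)\in[\eta,\frac12]$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain
$$\mathbb E[e^{\lambda X_j}\mid\mathcal G_j]\le e^{\lambda pA_j},\qquad A_j=10\lambda\alpha_h\mathbf 1\{t\text{ or }t+\ell\text{ kept}\}-\frac q2\alpha_{h+2}^2\mathbf 1\{t=t_h\}.\tag{16}$$

**Many episodes.** For $h\ge1$, an episode starts at $t_h$ exactly when $c_{t_h-1}=0$. These events are independent and have probability $1/2$.

A fair Bernoulli variable $Z$ satisfies $\mathbb Ee^{-uZ}\le e^{-u/4}$ for $u\in[0,1]$. By a Chernoff bound, except with probability $H^2e^{-\eta D/4}$, every interval of cycles $h\ge1$ satisfies
$$\sum_h\alpha_{h+2}^2(1-c_{t_h-1})\ge\frac14\sum_h\alpha_{h+2}^2-\frac{\eta D}4.$$

Work on this event, and consider consecutive episodes whose start times range over cycles $h_1,\dots,h_2$. Each cycle contains at most $2B$ start times for which $t$ or $t+\ell$ is kept. Apply the last display to $h_1<h<h_2$ and use $q\le1/8$. This yields
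$$\begin{aligned}\sum_jA_j&\le\sum_{h=h_1}^{h_2}\Big(20B\lambda\alpha_h-\frac q8\alpha_h^2\Big)+1+\frac{\eta D}{64}\\&\le H\min\Big\{20\lambda,\frac{800B^2\lambda^2}q\Big\}+1+\frac{\eta D}{64}\le\frac{\eta D}4.\end{aligned}\tag{17}$$
The first term of the minimum uses $B\alpha_h\le1$, and the second maximizes the quadratic in $\alpha_h$. The final inequality follows from (4), $q\ge2^{-M-3}$ and $\eta D\ge1/\eta$, once $c_\star$ is small.

**No upward excursion.** Suppose (15) first fails at $j_2$. Let $j_1\ge1$ be the last earlier index with $Y_{j_1}\le-2\eta D+2$. It exists because $|X_0|\le2$. Then $Y_j\in[-2\eta D,-\eta D]$ for $j_1\le j<j_2$, and $Y_{j_2}-Y_{j_1}\ge\eta D/2$. By (17),
$$\sum_{j_1\le j<j_2}(X_j-pA_j)\ge\eta D/4.$$

For each fixed starting index, (16) shows that $\exp\big(\lambda\sum(X_j-pA_j)\big)$, stopped when $Y$ leaves $[-2\eta D,-\eta D]$, is a supermartingale. By Ville's inequality, it reaches $e^{\lambda\eta D/4}$ with probability at most $\epsilon^{25}$. There are at most $\epsilon^{-3}$ starting indices. The total failure probability is at most $\epsilon^{22}+H^2e^{-\eta D/4}\le\epsilon^{10}$. □

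**Proof of Corollary 1.** Under budgets below the stated orders, there are at most $\epsilon^{-3}$ critic runs, and each satisfies (4). For arbitrary batch sizes this uses
$$B\epsilon^{-2}+2^{-M}\epsilon^{-3}/B\ge2^{-M/2}\epsilon^{-5/2}.$$
Apply Theorem 2(b) to each run conditionally on the past. By a union bound, all critic gradients are negative, so $\theta$ never becomes positive and $J^*-J(\theta)\ge2\epsilon$.

For Algorithm 1, the sampled terms are bounded by $2$. By Hoeffding's inequality, an estimate exceeds its negative mean by $3\mu\epsilon/8$ with probability at most $\epsilon^{10}$. The algorithm therefore either stops or decreases $\theta$. □

### C.3 PROOF OF THEOREM 3

Let $N'\ge N$ be the number of transitions in the buffer. Fix an index $i$ that has $n_i$ visits with total reward $\Sigma_i$. By (14), its expected table value given the buffer is $F_h(n_i)\Sigma_i$, where
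$$F_0=0,\qquad F_{h+1}(k)=(1-a_hk)F_h(k)+a_h,\qquad a_h=\bar k\beta_h/N'\le1/N.$$

On $1\le k\le N'$, the function $F_h$ is nonnegative and non-increasing. Also $kF_h(k)=1-\prod_{j<h}(1-a_jk)$ is non-decreasing and at most one. We claim that, for $1\le k<N'$,
$$F_h(k)\le2F_h(k+1),\qquad F_h(k)-F_h(k+1)\ge\frac12F_h(k+1)^2-\frac{F_h(k+1)}{2N}.\tag{18}$$

The first inequality follows from the monotonicity of $kF_h(k)$. For the second, write $z_h=F_h(k+1)$, $d_h=F_h(k)-z_h\ge0$ and $s=1-a_h(k+1)\in[0,1]$. Then
$$z_{h+1}=sz_h+a_h,\qquad d_{h+1}\ge sd_h+a_hz_h,\qquad\frac{z_{h+1}^2}2\le\frac{sz_h^2}2+a_hz_h+\frac{a_h}{2N}.$$
So $\Psi_h=d_h-z_h^2/2+z_h/(2N)$ satisfies $\Psi_{h+1}\ge s\Psi_h$. Since $\Psi_0=0$, the claim follows.

By convexity, (18) also holds for any fixed convex combination $F$ of the $F_h$. LSTD with ridge parameter $\lambda'\ge0$ has $F(k)=1/(k+\lambda'/k_i)$, which has all of the same properties.

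Now condition only on the episode lengths, which are determined by the restart coins. Call an episode *long* if its length is at least three. Each episode is long with probability $1/4$, so at least $N/8$ are long except with probability $e^{-N/32}$. Suppose this is the case.

For a long episode, let $n^-$ count the visits to $i$ made by all other episodes. Its law is the same for every long episode. Put $Z_1=F(n^-+1)$ and $Z_2=F(n^-+2)$. Given $n^-$, and given that the episode is risky with index $i$, its mean contribution to $F(n_i)\Sigma_i$ is
$$\frac12\Big(2\eta-\frac12\Big)Z_1+\frac12\Big(4\eta+\frac12\Big)Z_2\le\Big(4\eta+\frac1N\Big)Z_2-\frac{Z_2^2}8,$$
by (18).

For a short episode, the number of visits from the other episodes is stochastically larger than $n^-$. Its corresponding mean contribution is therefore at most $2\eta\,\mathbb EZ_1\le4\eta\,\mathbb EZ_2$.

Each episode is risky with index $i$ with probability $p/D$. Summing over episodes and maximizing over the value of $Z_2$,
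$$\mathbb E[F(n_i)\Sigma_i\mid\text{lengths}]\le\frac{pN}D\,\mathbb E\Big[\Big(4\eta+\frac1N\Big)Z_2-\frac{Z_2^2}{64}\Big]\le\frac{16N}D\Big(4\eta+\frac1N\Big)^2.$$

For exceptional lengths, the conditional mean is at most $N/D$, which bounds the probability that $i$ is visited at all. Since $Ne^{-N/32}\le32$ and $1/D\le\eta^2$,
$$\mathbb E[F(n_i)\Sigma_i]\le512N\eta^4+64\eta^2\le\eta/2$$
for $N\le c_\star\epsilon^{-3}$. The network differs from the table by at most $\eta/8$, so $\mathbb E\,Q_i<\eta$ for every $i$. By (6), the expected gradient is negative. □
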